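\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\sprod}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sdim}{sdim}
\DeclareMathOperator{\amp}{amp}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bfseries Sharp Thresholds for Binary Signal Recovery\\ from Biased Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

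\begin{abstract}
We determine, up to a factor $1+o(1)$, how many biased random measurements box-constrained least squares and basis pursuit need to recover a binary signal. For least squares, subgaussian entries with mean $\mu$ and variance $\sigma^2$ increase the sparsity by exactly $\sigma^2/\mu^2$ in effect. When this effective sparsity grows, the threshold depends on no other feature of the distribution, and we also obtain the exact worst-case noise amplification. At bounded sparsity, the threshold is governed by the Cram\'er transform of the entries. For every fixed bounded distribution with positive mean and variance, this settles all sparsity levels.
\end{abstract}

\section{Introduction}

Compressed sensing is concerned with reconstructing a vector $x_0\in\R^N$ from $m<N$ linear measurements $b=Ax_0+n$, where $n$ is noise. This is only possible with prior knowledge about $x_0$; see \cite{FR} for the general theory. Here the prior knowledge is that $x_0\in\{0,1\}^N$, as is the case when $x_0$ marks the active users of a network or the defective items in a pooling experiment. We write $k$ for the number of ones in $x_0$, assume $1\le k\le N-1$, and set $\kappa=\min(k,N-k)$.

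Relaxing $\{0,1\}$ to $[0,1]$ leads to two convex programs, box-constrained basis pursuit and box-constrained least squares:
\begin{align}
&\min\|x\|_1\quad\text{subject to}\quad Ax=b,\quad x\in[0,1]^N,\tag{$P_{\rm bin}$}\label{BP}\\
&\min\|Ax-b\|_2\quad\text{subject to}\quad x\in[0,1]^N.\tag{$P_{\rm LS}$}\label{LS}
\end{align}
A program \emph{recovers} $x_0$ if $x_0$ is its only solution for $b=Ax_0$. For a sequence of problems with $N\to\infty$, we call $m^*$ a \emph{sharp threshold} if, for each fixed $\delta\in(0,1)$, the probability of recovery tends to $1$ when $m\ge(1+\delta)m^*$ and to $0$ when $m\le(1-\delta)m^*$. Our aim is to find $m^*$ for matrices whose entries have nonzero mean. We first describe the model and the known results.

\subsection{Biased Random Matrices}

Following Flinth and Keiper \cite{FK}, we consider
\begin{align}\label{model}
A=\mu\one\one^T+D\in\R^{m,N},\qquad \mu>0,
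\end{align}
where $\one$ is the all-one vector. The entries of $D$ are independent copies of a random variable $d$ with
\begin{align}\label{subg}
\E d=0,\qquad \E d^2=\sigma^2>0,\qquad \E\exp\big(d^2/(L\sigma)^2\big)\le2 .
\end{align}
We require neither symmetry nor a density. The assumption $|d|\le\Lambda$ made in \cite{FK} implies the last condition with $L=2\Lambda/\sigma$. The standard example is the $0/1$-Bernoulli matrix, for which $\mu=\sigma=1/2$.

\subsection{Reconstruction from Centered Measurements}

For centered Gaussian matrices, \eqref{LS} has threshold $N/2$ regardless of $k$ \cite{DT}. The threshold of \eqref{BP} is
\begin{align*}
\Delta_{\rm bin}(k)=\min_{\tau\ge0}\big\{k\psi(-\tau)+(N-k)\psi(\tau)\big\},\qquad \psi(\tau)=\E(g-\tau)_+^2,\quad g\sim\mathcal N(0,1),
\end{align*}
see \cite{Sto,KKLP}. Both are instances of the theory of statistical dimension \cite{ALMT}. Oymak and Tropp \cite{OT} extended that theory to independent symmetric entries. Their theorem locates the transition up to $o(N)$, and is therefore sharp when the threshold is proportional to $N$.

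\subsection{Reconstruction from Biased Measurements}

A bias can replace $\ell_1$-regularization, as was shown for nonnegative signals in \cite{SH,KJ}. For binary signals, the main result of \cite{FK}, Theorem 3.7, states that both programs recover $x_0$ with probability $1-\varepsilon$ if
\begin{align}\label{FKbound}
m\gtrsim\max\Big(\frac{\Lambda^2}{\mu^2},\ \kappa\frac{\Lambda^4}{\sigma^4}\Big)\log\frac N\varepsilon .
\end{align}
It also bounds the error of \eqref{LS} by a multiple of $\sqrt{\kappa+\sigma^2/\mu^2}\,\|n\|_2/(\sigma\sqrt m)$. Structured matrices were later treated in \cite{Kei}.

The strongest guarantee we know for the model \eqref{model} is that of Shadmi, Jung and Caire \cite{SJC}. It holds for all nonnegative $k$-sparse vectors at once if $m\gtrsim k\log(eN/k)+(\sigma^2/\mu^2)\log N$, and for fixed $\mu$ and $\sigma$ its error bound has order $\|n\|_2/\sqrt m$. The constants are large, and there is no converse. Doi and Ohzeki \cite{DO} predicted the phase boundary of \eqref{BP} by the nonrigorous replica method, for Gaussian entries with $k\asymp N$ and $\mu/\sigma\asymp N^{-1/2}$.

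\subsection{Main results}

Define the \emph{effective sparsity} $r$, together with a parameter $\theta_0$ needed later, by
\begin{align}\label{cases}
(r,\theta_0)=\begin{cases}(\kappa+\sigma^2/\mu^2,\ 0)&\text{for \eqref{LS}, and for \eqref{BP} if }k>N/2,\\ (\kappa,\ 1)&\text{for \eqref{BP} if }k\le N/2,\end{cases}
\end{align}
and put
\begin{align}\label{Delta}
\Delta=\Delta(\kappa,r)=\kappa+\min_{\tau\ge0}\big\{r\tau^2+(N-2\kappa)\psi(\tau)\big\}.
\end{align}
Since $\psi(\tau)+\psi(-\tau)=1+\tau^2$, we have $\Delta(\kappa,\kappa)=\Delta_{\rm bin}(\kappa)$, while $\Delta(\kappa,r)\to N/2$ as $r\to\infty$ with $N$ fixed. If $r=o(N)$, then $\Delta\sim2r\log(N/r)$.

We measure errors in the norm given by
\[
\|w\|_\mu^2=m^{-1}\E\|Aw\|_2^2=\sigma^2\|w\|_2^2+\mu^2\sprod{\one,w}^2 .
\]
The \emph{noise amplification} $\amp(A,x_0)$ is the supremum of $\|x_*-x_0\|_\mu/\|n\|_2$ over all $n\ne0$ and all solutions $x_*$ of \eqref{LS} with $b=Ax_0+n$.

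\begin{theorem}[Simplified version of Theorem \ref{thm:main1}]\label{thm:simple1}
Let $N\to\infty$ and $r\to\infty$. The sparsity, the bias and the distribution of $d$ may depend on $N$ in any way, as long as $L$ is fixed. Then $\Delta$ is a sharp threshold for the respective program. For \eqref{LS} and $m\ge(1+\delta)\Delta$, with high probability
\[
\amp(A,x_0)=\frac{1+o(1)}{\sqrt m-\sqrt\Delta},\qquad\text{and hence}\qquad \|x_*-x_0\|_2\le\frac{1+o(1)}{\sigma(\sqrt m-\sqrt\Delta)}\,\|n\|_2\quad\text{for all }n.
\]
\end{theorem}

Thus \eqref{FKbound} is replaced by a condition which is also necessary, and the factor $\sqrt{\kappa+\sigma^2/\mu^2}$ disappears from the error bound. The theorem also tells us how much bias is needed. As $1\le\Delta(\kappa,r)/\Delta(\kappa,\kappa)\le r/\kappa$, a sparse signal and its complement have the same threshold, for both programs, as soon as $\mu\gg\sigma/\sqrt\kappa$ and $\kappa\to\infty$. For $\kappa=o(N)$ this condition on $\mu$ cannot be weakened.

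For bounded $r$, the whole distribution of an entry $a=\mu+d$ matters. Let
\begin{align}\label{Gamma}
\Phi(\lambda)=\log\E e^{\lambda a},\qquad I(y)=\sup_{\lambda\in\R}\{\lambda y-\Phi(\lambda)\},\qquad \Gamma_\kappa=\inf_{\theta_0\le\theta\le1}\E\, I(\theta\bar a),
\end{align}
where $\bar a$ is the average of $\kappa$ independent copies of $a$.

\begin{theorem}[Simplified version of Theorem \ref{thm:main2}]\label{thm:simple2}
Let the entries of $A$ have a fixed bounded distribution with $\mu,\sigma>0$. For every sequence of sparsity levels $k=k(N)$, a sharp threshold is given by
\[
m^*=\frac{\Delta(\kappa,r)}{2r\Gamma_\kappa}.
\]
For fixed $\kappa$, we have $m^*\sim(\log N)/\Gamma_\kappa$.
\end{theorem}

For example, take a $0/1$-Bernoulli matrix and $k=1$. Then $\E I(\theta\bar a)=\frac12\log2+\frac12I(\theta)$, with $I(1/2)=0$ and $I(1)=\log2$. So \eqref{BP} needs $\log_2N$ measurements and \eqref{LS} needs $2\log_2N$. The corresponding values of $\Delta$ are larger, namely $2\log N$ and $4\log N$ to first order.

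\begin{remark}
For symmetric $d$ and $\Delta\asymp N$, the location of the threshold could also be derived from Section \ref{sec:lift} and \cite{OT}, after multiplying the rows by random signs. This does not reach asymmetric entries or $\Delta=o(N)$. We note two limitations of our results. Unlike \eqref{FKbound}, they do not track how constants depend on $L$, and the noise amplification is identified only for $m\gg\log N$.
\end{remark}

In Section \ref{sec:lift}, we express recovery through a cone in $\R^{N+1}$ and study this cone under a Gaussian matrix. Section \ref{sec:main} contains the precise statements and their proofs.

We close with some notation. Dividing $A$ by $\sigma$, we assume $\sigma=1$ in all proofs. We write $[N]=\{1,\dots,N\}$ and $\bar r=\min(r,N)$. The letters $c,C$ denote positive constants which may change from line to line. For a cone $\calC$, we denote the polar by $\calC^\circ$, the metric projection by $\Pi_\calC$, and the statistical dimension by $\sdim\calC=\E\|\Pi_\calC g\|_2^2$, where $g$ is a standard Gaussian vector. For a compact set $T$ and a matrix $X$, we put $\omega(T)=\E\max_{z\in T}\sprod{g,z}$ and $s_T(X)=\min_{z\in T}\|Xz\|_2$. Standard facts on subgaussian variables, nets and concentration can be found in \cite{Ver}.

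\section{Treating the Bias as an Additional Coordinate}\label{sec:lift}

The identity $Aw=Dw+\mu\sprod{\one,w}\one$ suggests viewing $\one$ as one more column, with coefficient $\mu\sprod{\one,w}$. This moves the parameter $\mu$ from the matrix into the geometry.

\subsection{A Lifted Null Space Condition}

Let $K$ be the support of $x_0$ if $k\le N/2$, and that of $\one-x_0$ otherwise, so that $|K|=\kappa$. Set
\[
H_K=\{w\in\R^N: w_i\le0\text{ for }i\in K,\ w_i\ge0\text{ for }i\notin K\},\qquad W=\{w\in H_K:\sprod{\one,w}\in\Sigma\}.
\]
Here $\Sigma=\R$ for \eqref{LS}. For \eqref{BP}, we take $\Sigma=\R_-=(-\infty,0]$ if $k\le N/2$, and $\Sigma=\R_+=[0,\infty)$ otherwise. We also admit $\Sigma=\{0\}$, with $r=\kappa$. Thus $r=\kappa$ if $\Sigma\subseteq\R_-$, and $r=\kappa+\mu^{-2}$ if $\Sigma\supseteq\R_+$. Define
\[
\calC=\{(w,\mu\sprod{\one,w}):w\in W\},\qquad \Omega=\{z\in\calC:\|z\|_2=1\},\qquad B=[\,D\ \ \one\,]\in\R^{m,N+1}.
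\]
For $z=(w,u)\in\calC$ we have $Bz=Aw$ and $\|z\|_2=\|w\|_\mu$. The first part of the next proposition is the null space condition of \cite{Sto,KKLP,FK}.

\begin{proposition}\label{prop:nsp}
The program recovers $x_0$ if and only if $\ker A\cap W=\{0\}$, that is, $s_\Omega(B)>0$. For \eqref{LS}, we then have $\amp(A,x_0)=1/s_\Omega(B)$.
\end{proposition}

\begin{proof}
The directions pointing from $x_0$ into the cube form the cone $H_K$ if $k\le N/2$, and $-H_K$ otherwise. Since $\|x\|_1=\sprod{\one,x}$ on the cube, the first claim follows.

If $x_*$ solves \eqref{LS}, then $Ax_*$ is the projection of $Ax_0+n$ onto the convex set $A[0,1]^N$. Projections are nonexpansive, so $s_\Omega(B)\|x_*-x_0\|_\mu\le\|A(x_*-x_0)\|_2\le\|n\|_2$. Conversely, let $w\in H_K$ minimize $\|Aw\|_2/\|w\|_\mu$. A small nonzero multiple $w'$ of $w$ satisfies $x_0+w'\in[0,1]^N$. For $n=Aw'$ this point solves \eqref{LS} and gives equality.
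\end{proof}

The number $\Delta$ is essentially the statistical dimension of $\calC$.

\begin{proposition}\label{prop:Delta}
The following hold with absolute constants.
\begin{enumerate}
\item[(i)] $\Delta\le N/2$ and $\Delta\asymp\bar r\log(eN/\bar r)$. If $r/N\to0$, then $\Delta\sim2r\log(N/r)$.
\item[(ii)] $|\sqrt{\sdim\calC}-\sqrt\Delta|\le C$ and $|\omega(\Omega)-\sqrt\Delta|\le C$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The choice $\tau=0$ gives $\Delta\le N/2$. Let $r/N\to0$. Since $\psi(\tau)\le e^{-\tau^2/2}$ for $\tau\ge0$, the choice $\tau^2=2\log(N/r)$ gives $\Delta\le2r\log(N/r)+2r$. Fix $\eta\in(0,1)$. As $\log\psi(\tau)\sim-\tau^2/2$ and $\psi$ decreases, $\tau^2\le2(1-\eta)\log(N/r)$ implies $(N-2\kappa)\psi(\tau)\ge r(N/r)^{\eta-o(1)}$. For larger $\tau$ we use the term $r\tau^2$. This proves the asymptotic formula. If instead $r\ge c_0N$, then $\Delta\asymp N$, because either $\Delta\ge\kappa\ge N/4$ or $\Delta\ge\min(r,N\psi(1)/2)$.

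(ii) The polar of an intersection of polyhedral cones is the sum of their polars, so
\[
\calC^\circ=\{(y+\tau\one,-\lambda):y\in H_K^\circ,\ \tau-\mu\lambda\in\Sigma^\circ\}.
\]
For a standard Gaussian $g\in\R^N$, it follows that $\dist((g,0),\calC^\circ)=\min_{\tau\in\R}\phi(\tau)$, where
\[
\phi(\tau)=\big(\dist(g-\tau\one,H_K^\circ)^2+\mu^{-2}\dist(\tau,\Sigma^\circ)^2\big)^{1/2}.
\]
This function is convex in $\tau$ and $1$-Lipschitz in $g$, and
\[
\E\phi(\tau)^2=\kappa(1+\tau^2)+(N-2\kappa)\psi(\tau)+\mu^{-2}\dist(\tau,\Sigma^\circ)^2 .
\]
The right side is minimized at some $\tau\ge0$, and its minimum is $\Delta$. Since $\Var\phi(\tau)\le1$, the convex coercive function $f=\E\phi$ has minimum $f_*=f(\tau_*)\in[\sqrt\Delta-1,\sqrt\Delta]$.

We now exchange minimum and expectation. Given $t>0$, choose $\tau_-<\tau_*<\tau_+$ with $f(\tau_\pm)=f_*+2t$, and let $\tau_0=(\tau_-+\tau_+)/2$. With probability at least $1-8e^{-t^2/2}$, we have $|\phi-f|<t$ at these four points. Then $\phi$ attains its minimum at some $\tau\in[\tau_-,\tau_+]$, and $\phi\le f_*+3t$ on this interval. By convexity,
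\[
\phi(\tau)\ge2\phi(\tau_0)-\phi(2\tau_0-\tau)\ge f_*-5t.
\]
Integrating over $t$ gives $f_*-C\le\E\min\phi\le f_*$. Finally, for an independent $g_0\sim\mathcal N(0,1)$, the variable $\|\Pi_\calC(g,g_0)\|_2=\dist((g,g_0),\calC^\circ)$ has variance at most $1$ and differs from $\min\phi$ by at most $|g_0|$. This proves the first estimate. The second follows from $\omega(\Omega)^2\le\sdim\calC\le\omega(\Omega)^2+1$ \cite[Proposition 10.2]{ALMT}.
\end{proof}

\subsection{Using Gaussian Matrices as a Benchmark}

From now on, $G\in\R^{m,N+1}$ has independent $\mathcal N(0,1)$ entries and is independent of $B$. Gordon's inequality \cite{Gor} states that for compact sets $T_1,T_2$ of unit vectors,
\begin{align}\label{gordon}
\E\min_{z\in T_1}\max_{v\in T_2}\sprod{v,Gz}\ge\omega(T_2)-\omega(T_1),
\end{align}
and likewise for $G^T$. It bounds $s_\Omega(G)$ from below. Since $\Omega$ is not convex, the usual duality argument gives no matching upper bound. We obtain one by counting critical points on the faces of $\calC$. For a related use of intrinsic volumes in bounding condition numbers, see \cite{AB}.

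\begin{proposition}\label{prop:gauss}
As $m\to\infty$, we have $\E s_\Omega(G)=\sqrt m-\sqrt\Delta+o(\sqrt m)$, uniformly over all parameters with $\Delta\le m$.
\end{proposition}

\begin{proof}
The lower bound follows from \eqref{gordon} and Proposition \ref{prop:Delta}(ii).

For a face $F$ of $\calC$ with linear span $E$, let $\pi_F$ be the product of the Gaussian measures of $F$ in $E$ and of $\calC^\circ\cap E^\perp$ in $E^\perp$. The intrinsic volumes $\sum_{\dim F=j}\pi_F$ are the probabilities $\Prb(V=j)$ of a random integer $V$, and $\|\Pi_\calC g\|_2^2$ has the mixture distribution $\chi^2_V$ \cite{ALMT,MT}. Hence $\E V=\sdim\calC$, and the Gaussian Poincar\'e inequality gives $\Var V\le\Var\|\Pi_\calC g\|_2^2\le4\sdim\calC$. Let $s_{m,j}$ be the smallest singular value of a standard Gaussian $m\times j$ matrix. We claim that for $t>0$,
\begin{align}\label{faces}
\Prb(s_\Omega(G)>t)\le2\sum_{j=1}^m\Prb(V=j)\,\Prb(s_{m,j}>t).
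\end{align}
Suppose that $z\in\Omega$ attains $s=s_\Omega(G)>t$, and let $F$ be the face containing $z$ in its relative interior. The quadratic form $\|Gy\|_2^2-s^2\|y\|_2^2$ is nonnegative on $\calC$ and vanishes at $z$. It thus has a local minimum on $E$ at $z$, and so it is positive semidefinite on $E$. Therefore $j=\dim E\le m$, and $z$ is a singular vector of $G|_E$ for its smallest singular value $s$. Moreover, the negative gradient at $z$ lies in $\calC^\circ\cap E^\perp$, which gives $-\Pi_{E^\perp}G^TGz\in\calC^\circ\cap E^\perp$.

Now fix $F$. The smallest singular value of $G|_E$ is almost surely simple. Let $z_E$ be a corresponding unit singular vector with a uniformly random sign. By rotation invariance, $z_E$ is uniform on the sphere of $E$ and independent of the singular value. Given $G|_E$ and $z_E$, the vector $\Pi_{E^\perp}G^TGz_E$ is a positive multiple of a standard Gaussian vector in $E^\perp$. So the above conditions hold for $z_E$ or $-z_E$ with probability at most $2\pi_F\Prb(s_{m,j}>t)$. Summing over $F$ proves \eqref{faces}.

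It suffices to treat sequences with $\Delta/m\to\alpha\in[0,1]$. If $\alpha=0$, we use $\E s_\Omega(G)\le\sqrt m$. Otherwise, take $0<\alpha'<\alpha$ and $j_0=\lfloor\alpha'm\rfloor$. As $s_{m,j}$ decreases in $j$, the right side of \eqref{faces} is at most $2\Prb(V<j_0)+2\Prb(s_{m,j_0}>t)$. The first term tends to $0$ by Chebyshev's inequality, and $s_{m,j_0}/\sqrt m\to1-\sqrt{\alpha'}$ in probability \cite{Sil}. Since $\Var s_\Omega(G)\le1$, we get $\limsup\E s_\Omega(G)/\sqrt m\le1-\sqrt{\alpha'}$. Let $\alpha'\uparrow\alpha$.
\end{proof}

\section{Main Results}\label{sec:main}

We start with a criterion for failure which is used for both theorems. Recovery fails if a suitable multiple of the average of the columns in $K$ lies in the convex hull of the other columns. The description of random convex hulls through half-space depth and the Cram\'er transform goes back to \cite{DFM,GG}; see also \cite{HLO}. We need a version for asymmetric distributions which also applies when $\log N\ll m$.

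Let $U$ be the interior of the convex hull of the support of $a$, and let
\[
q(y)=\min\{\Prb(a\le y),\Prb(a\ge y)\}.
\]
Chernoff's bound gives $I\le\log(1/q)$, and equality holds outside $U$. The value of $q$ at a convex combination of points is at least its smallest value at these points. Also $\Prb(q(a)\le t)\le2t$, so that
\begin{align}\label{qmoment}
\E\log^2(1/q(a))\le C.
\end{align}
For $y\in U$, let $\lambda_y$ solve $\Phi'(\lambda_y)=y$. Let $Q_y$ be the law with density $\exp(\lambda_y(a-y)+I(y))$ with respect to the law of $a$. It has mean $y$ and variance $\Phi''(\lambda_y)$. For each compact interval $\calI\subset U$, there is $M_1\ge3$ such that
\begin{align}\label{M1}
\E_{Q_y}(a-y)^4\le M_1\Phi''(\lambda_y)^2,\qquad \lambda_y^2\Phi''(\lambda_y)\le M_1I(y)\qquad(y\in\calI).
\end{align}
This follows by continuity, since $\lambda_y^2\Phi''(\lambda_y)/I(y)\to2$ as $y\to\mu$. Furthermore, $\Phi'(0)=\mu$ and $\Phi''(0)=1$, and the third and fourth derivatives of $\Phi$ are bounded on $[-1,1]$ in terms of $L$. Hence there is $\eta_0=\eta_0(L)>0$ such that $[\mu-\eta_0,\mu+\eta_0]\subset U$, and on this interval \eqref{M1} and
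\begin{align}\label{Iquad}
I(y)\le\tfrac12(1+C|y-\mu|)(y-\mu)^2
\end{align}
hold with constants depending only on $L$. Given $\calI$, we put $h=I$ on $\calI$ and $h=\log(1/q)$ elsewhere.

\begin{proposition}\label{prop:hull}
\begin{enumerate}
\item[(i)] Let $y\in\R^m$ and $\Theta=\sum_lh(y_l)$. For every $v\in\R^m$,
\[
\Prb(\sprod{v,Ae_1-y}\ge0)\ge(8M_1)^{-1}\exp\big(-\Theta-M_1\sqrt{8\Theta}\big).
\]
\item[(ii)] Consider a sequence of problems with $r/N\to0$, $m=O(r\log(N/r))$ and $M_1=O(1)$. Let $\theta\in[0,1]$ satisfy $1-\theta\in\Sigma$, and put $y=\frac\theta\kappa\sum_{i\in K}Ae_i$. Suppose that for a fixed $\gamma\in(0,1)$,
\[
\Prb\Big(\sum_lh(y_l)\le(1-\gamma)\log(N/r)\Big)\to1 .
\]
Then $\Prb(\ker A\cap W\ne\{0\})\to1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Write $Ae_1=(a_1,\dots,a_m)$. If $y_l\notin\calI$, then $v_l(a_l-y_l)\ge0$ with probability at least $q(y_l)=e^{-h(y_l)}$. By independence, we may therefore assume that all $y_l$ lie in $\calI$. Under $Q=\bigotimes_lQ_{y_l}$, the sum $Z=\sum_lv_l(a_l-y_l)$ is centered and satisfies $\E_QZ^4\le M_1(\E_QZ^2)^2$. For $v\ne0$, the inequalities of Cauchy--Schwarz and H\"older give
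\[
Q(Z\ge0)\ge\frac{(\E_Q|Z|)^2}{4\E_QZ^2}\ge\frac{(\E_QZ^2)^2}{4\E_QZ^4}\ge\frac1{4M_1}.
\]
The sum $Z'=\sum_l\lambda_{y_l}(a_l-y_l)$ is centered under $Q$, with variance at most $M_1\Theta$. Thus $Q(Z'>M_1\sqrt{8\Theta})\le1/(8M_1)$. The claim follows from $d\Prb/dQ=e^{-\Theta-Z'}$.

(ii) Condition on $y$, which is independent of the $N'=N-\kappa\ge N/2$ columns outside $K$. On the event in the hypothesis and for large $N$, part (i) shows that every closed half-space with $y$ on its boundary has probability at least $p=(N/r)^{-1+\gamma/2}$. These half-spaces form a class of VC dimension at most $m$. By the $\varepsilon$-net theorem \cite{HW,BEHW}, for $N'\ge\max(m,8/p)$ the probability that one of them contains none of the $N'$ columns is at most
\[
2(2eN'/m)^m\,2^{-pN'/2}.
\]
This tends to $0$, since $pN'\ge\frac r2(N/r)^{\gamma/2}$ and $m\log(2eN'/m)=O(r\log^2(N/r))$. By the separation theorem, with probability tending to one we have $y=\sum_{j\notin K}w_jAe_j$ with $w_j\ge0$ and $\sum_{j\notin K}w_j=1$. Set $w_i=-\theta/\kappa$ for $i\in K$. Then $Aw=0$ and $\sprod{\one,w}=1-\theta$, so $0\ne w\in W$.
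\end{proof}

\subsection{Precise Statement and Proof of Theorem \ref{thm:simple1}}

We first compare $B$ with $G$. Call an event \emph{likely} if it has probability at least $1-e^{-cm}$ whenever $m\ge C\log N$, where $c,C$ depend only on $L$ and on the parameters $\eta,M$ of the statement at hand. If $p$ also depends only on these, then an intersection of $(N+1)^p$ likely events with common constants is likely.

The next proof follows the scheme of Oymak and Tropp \cite{OT}, who split off the large coordinates, smooth the minimum and apply Lindeberg's method. Two changes are needed here. The error has to be small relative to $m$ rather than $N$, and the last column of $B$ is deterministic.

\begin{lemma}\label{lem:finite}
Let $\eta,M>0$, and let $T\subset\R^{N+1}$ be a nonempty set of at most $e^{Mm}$ vectors of norm at most $2$. Then $|s_T(B)-s_T(G)|\le\eta\sqrt m$ is likely.
\end{lemma}

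\begin{proof}
Assume $\eta<1$. For $J\subseteq[N+1]$ with $N+1\in J$, let $X^J$ take the columns in $J$ from $B$ and the others from $G$. Every such matrix $X$, including $B$, has independent rows $x_l$, and
\begin{align}\label{rows}
\E\exp(\sprod{x_l,z}^2/L_1^2)\le2\qquad(\|z\|_2\le2)
\end{align}
for some $L_1=L_1(L)$. In particular, $\Prb(\|Xz\|_2^2>L_1^2m)\le(2/e)^m$ for each such $z$.

\emph{Step 1: Truncation.} Choose $\gamma\in(0,1/2)$ with $(2e/\gamma)^\gamma\le\exp(\eta/(2L_1^2))$, and put $R=L_1/\sqrt\gamma$. Fix a smooth function $\ell$, constant outside a compact set, with $\min(y^2,R^2)\le\ell(y)\le y^2$. For a nonempty $T'\subseteq T$, put
\[
F(X)=\min_{z\in T'}H(z),\qquad H(z)=\sum_l\ell(\sprod{x_l,z}).
\]
We claim that the following is likely:
\begin{align}\label{trunc}
F(X)\le s_{T'}(X)^2\le F(X)+\eta m .
\end{align}
The first inequality always holds. For $S\subseteq[m]$ with $|S|\le\gamma m$, let $z_S\in T'$ minimize $\sum_{l\notin S}\sprod{x_l,z}^2$, with ties broken in a fixed order. Then $z_S$ is independent of the rows in $S$. By \eqref{rows} and a union bound, we have $\sum_{l\in S}\sprod{x_l,z_S}^2\le\eta m$ for all these $S$, except with probability $(2e/\gamma)^{\gamma m}e^{-\eta m/L_1^2}$. It is also likely that $F(X)\le L_1^2m$. If $z_*$ attains $F(X)$, the set $S=\{l:|\sprod{x_l,z_*}|>R\}$ then has at most $\gamma m$ elements, and
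\[
s_{T'}(X)^2\le\|Xz_S\|_2^2\le\sum_{l\notin S}\sprod{x_l,z_*}^2+\eta m\le F(X)+\eta m .
\]

\emph{Step 2: Replacing the columns outside $J$.} Put $\beta=\max(1,M/\eta)$, and let $\zeta>0$ satisfy $2\beta\|\ell'\|_\infty\zeta\le1$. Suppose that
\[
T'=T_J=\{z\in T:|z_j|\le\zeta\text{ for all }j\notin J\}
\]
is nonempty. The function $f(X)=-\beta^{-1}\log\sum_{z\in T_J}e^{-\beta H(z)}$ satisfies $0\le F-f\le\eta m$. Let $[\,\cdot\,]_X$ denote the average over $T_J$ with weights proportional to $e^{-\beta H(z)}$. Fix an entry $(l,j)$ with $j\notin J$, and denote derivatives with respect to it by primes. Then
\[
f'''=[H''']_X-3\beta\Cov_X(H',H'')+\beta^2\big[(H'-[H']_X)^3\big]_X .
\]
Since $|H^{(i)}(z)|\le\|\ell^{(i)}\|_\infty|z_j|^i$, H\"older's inequality gives $|f'''(X)|\le C\beta^2[\,|z_j|^3]_X$, with $C$ depending on $\ell$. Moreover, changing the entry by $x$ changes each normalized weight by a factor between $e^{-|x|}$ and $e^{|x|}$.

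Let $X(t)$ agree with $B$ on the columns in $J$. Each other entry is taken independently from $B$ with probability $t$, and from $G$ otherwise. Let $X_0$ be $X(t)$ with the entry $(l,j)$ set to zero. The derivative of $\E f(X(t))$ is the sum, over $l$ and $j\notin J$, of the expected change in $f$ when a Gaussian entry at $(l,j)$ is replaced by a copy of $d$. The first two moments of $g$ and $d$ agree, so Taylor expansion at $X_0$ bounds this change by
\[
C\beta^2\,\E\big(|d|^3e^{|d|}+|g|^3e^{|g|}\big)\ \E[\,|z_j|^3]_{X_0}.
\]
The entry $\xi=X(t)_{lj}$ is independent of $X_0$, and $\E e^{-|\xi|}\ge e^{-1}$. Hence $\E[\,|z_j|^3]_{X_0}\le e\,\E[\,|z_j|^3]_{X(t)}$. All terms now involve the same average, and $\sum_{j\notin J}|z_j|^3\le4\zeta$. Summing over $l,j$ and integrating over $t$ yields
\[
|\E f(B)-\E f(X^J)|\le C\beta^2\zeta m .
\]
Fix $\zeta=\zeta(L,\eta,M)$ so small that this is at most $\eta m$. Changing one row changes $F$ by at most $\|\ell\|_\infty$. By the bounded differences inequality, $|F(B)-F(X^J)|\le4\eta m$ is likely. With \eqref{trunc}, so is $|s_{T_J}(B)-s_{T_J}(X^J)|\le\sqrt{5\eta m}$.

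\emph{Step 3: Replacing the columns in $J$.} Let $|J|\le p=\lfloor4/\zeta^2\rfloor+1$, and let $Y$ be either of the column submatrices $B_J$ and $G_J$. In both cases $\E Y^TY=m\,\mathrm{Id}$. By Bernstein's inequality for the entries of $Y^TY$, it is likely that all singular values of $Y$ are within $\eta\sqrt m$ of $\sqrt m$. The polar decomposition then gives a matrix $O=O(Y)$ with orthonormal columns and $\|Y-\sqrt m\,O\|\le\eta\sqrt m$. Replacing $Y$ by $\sqrt m\,O$ changes $s_{T_J}$ by at most $2\eta\sqrt m$.

The matrix $G_{J^c}$ is independent of $Y$ and invariant under rotations of $\R^m$. So the conditional law of $s_{T_J}([\sqrt m\,O\ \ G_{J^c}])$ does not depend on $O$. By Gaussian concentration, it is likely that $s_{T_J}(X^J)$ and $s_{T_J}(G)$ are both within $3\eta\sqrt m$ of the mean of this law.

Altogether, $|s_{T_J}(B)-s_{T_J}(G)|\le(\sqrt{5\eta}+6\eta)\sqrt m$ is likely. The set $T$ is the union of the at most $(N+1)^p$ sets $T_J$ with $|J|\le p$. Since $\eta$ is arbitrary, the lemma follows.
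\end{proof}

A Euclidean net of $\Omega$ only helps when $\|B\|\lesssim\sqrt m$, which fails for $m\ll N$. We therefore sparsify first, using Maurey's empirical method \cite{Pis} in a way that preserves the cone.

\begin{lemma}\label{lem:cone}
Let $\eta>0$ and $m\ge\Delta$. Then $|s_\Omega(B)-(\sqrt m-\sqrt\Delta)|\le\eta\sqrt m$ is likely.
\end{lemma}

\begin{proof}
Assume $\eta<1/2$, and let $X\in\{B,G\}$. Put $\nu=\lceil5\bar r/\eta^2\rceil$ and $p=\min(N+1,\nu+\kappa+1)$. Proposition \ref{prop:Delta}(i) gives $p\log(e(N+1)/p)\le C_\eta m$. By Bernstein's inequality, it is likely that all columns of $X$ have norm at most $2\sqrt m$. A submatrix with $p$ columns has norm at most $CL(\sqrt m+\sqrt p+t)$ with probability $1-2e^{-t^2}$; this is \cite[Theorem 4.4.5]{Ver}, to which the column $\one$ adds at most $\sqrt m$. By a union bound, there is $M_0=M_0(L,\eta)$ such that it is likely that $\|Xy\|_2\le M_0\sqrt m\|y\|_2$ for all $p$-sparse $y$. Assume both events.

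Let $z=(w,u)\in\Omega$, and put $\rho=\|w_{K^c}\|_1=\|w_K\|_1+u/\mu$. If $\Sigma\subseteq\R_-$, then $\rho\le\sqrt\kappa$. In general $\rho^2\le\kappa+\mu^{-2}$ by Cauchy--Schwarz, and $\rho^2\le N$. So $\rho^2\le\bar r$ in all cases. Draw $j_1,\dots,j_\nu\in K^c$ independently with probabilities $w_j/\rho$. Let $z'$ be $z$ with $w_{K^c}$ replaced by $\frac\rho\nu\sum_ie_{j_i}$; if $\rho=0$, let $z'=z$. This preserves the sign constraints and $\sprod{\one,w}$. Hence $z'$ is a $p$-sparse element of $\calC$, and averaging over the indices gives
\[
\E\big(\|z'-z\|_2^2+m^{-1}\|X(z'-z)\|_2^2\big)\le5\rho^2/\nu\le\eta^2 .
\]
Some realization therefore satisfies $\|z'-z\|_2\le\eta$ and $\|X(z'-z)\|_2\le\eta\sqrt m$.

For each $S\subseteq[N+1]$ of size $p$, choose a minimal $(\eta/M_0)$-net inside the set
\[
\{y\in\calC:\supp y\subseteq S,\ 1-\eta\le\|y\|_2\le1+\eta\}.
\]
The union $T$ of these nets is deterministic, and $|T|\le\binom{N+1}p(1+4M_0/\eta)^p\le e^{Mm}$ with $M=M(L,\eta)$. Since $T\subset\calC$, and by the approximation just constructed,
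\[
(1-\eta)s_\Omega(X)\le s_T(X)\le s_\Omega(X)+2\eta\sqrt m .
\]
Testing with one fixed vector shows that $s_\Omega(X)\le C\sqrt m$ is likely, with $C=C(L)$. By Lemma \ref{lem:finite}, so is $|s_\Omega(B)-s_\Omega(G)|\le C\eta\sqrt m$. Proposition \ref{prop:gauss} and Gaussian concentration finish the proof.
\end{proof}

Comparison with $G$ only produces approximate kernel vectors, whereas failure requires an exact one. The following lemma supplies it.

\begin{lemma}\label{lem:fail}
Fix $L$ and $\delta\in(0,1)$. If $\bar r\to\infty$ and $m\le(1-\delta)\Delta$, then $\Prb(\ker A\cap W\ne\{0\})\to1$.
\end{lemma}

\begin{proof}
Deleting rows enlarges the kernel, so let $m=\lfloor(1-\delta)\Delta\rfloor$. Passing to subsequences, we may assume that $r/N\to0$ or that $r\ge c_0N$ for a fixed $c_0>0$. All events asserted below have probability tending to one.

\emph{Case 1: $r/N\to0$.} We apply Proposition \ref{prop:hull}(ii) with $\calI=[\mu-\eta,\mu+\eta]$ for a fixed $\eta\le\eta_0$. Take $\theta=\kappa/r$ if $\mu\le\eta_0$, and $\theta=1$ otherwise. Then $1-\theta\in\Sigma$, and the $y_l$ are independent copies of $Y=\theta\bar a$. If $\theta<1$, then $r=\kappa+\mu^{-2}$ and
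\[
Y-\mu=\frac1r\Big(\sum_{i=1}^\kappa d_i-\frac1\mu\Big),\qquad \E(Y-\mu)^2=\frac1r .
\]
If $\theta=1$, then $\E(Y-\mu)^2=1/\kappa$ and $r-\eta_0^{-2}\le\kappa\le r$. In both cases $\sqrt r(Y-\mu)$ has second moment $1+o(1)$ and bounded subgaussian norm.

The variable $Y$ is a convex combination of $\kappa$ copies of $a$ and, only when $\mu\le\eta_0$, of the point $0$. For such $\mu$, Proposition \ref{prop:hull}(i) with $m=1$ and the interval $[\mu-\eta_0,\mu+\eta_0]$ gives $q(0)\ge c$. So \eqref{qmoment} implies $\E\log^2(1/q(Y))\le Cr$, and by Cauchy--Schwarz
\[
\E\big(h(Y);\,Y\notin\calI\big)\le C\sqrt r\,e^{-c\eta^2r}=o(1/r).
\]
For the coordinates outside $\calI$ we use Markov's inequality. For the others we use \eqref{Iquad} and Chebyshev's inequality for $\sum_l(y_l-\mu)^2$. This gives $\sum_lh(y_l)\le(1+C\eta)m/(2r)$ with $C=C(L)$. Since $m/(2r)\sim(1-\delta)\log(N/r)$, the hypothesis of Proposition \ref{prop:hull}(ii) holds for small $\eta$.

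\emph{Case 2: $r\ge c_0N$.} Now $cN\le m\le(1-\delta)N/2$, and constants may depend on $L,\delta,c_0$. We find an approximate kernel vector well inside $H_K$ and then correct it. Let
\[
w^\circ=N^{-1/2}(\one_{K^c}-t\one_K),\qquad t=\begin{cases}(N-\kappa)/\kappa&\text{if }\kappa\ge c_0N/2,\\ 1&\text{otherwise.}\end{cases}
\]
In the first case $\sprod{\one,w^\circ}=0$. In the second, $\Sigma\supseteq\R_+$ and $\mu^2\le2/(c_0N)$. In both, $z^\circ=(w^\circ,\mu\sprod{\one,w^\circ})$ lies in $\calC$, $\|z^\circ\|_2\le C$, and $|w_j^\circ|\ge N^{-1/2}$ for all $j$.

By \eqref{gordon} for $G^T$, Proposition \ref{prop:Delta}(ii) and concentration,
\[
\min_{\|v\|_2=1}\max_{z\in\Omega}\sprod{v,Gz}\ge c\sqrt N .
\]
So the convex set $G\{z\in\calC:\|z\|_2\le1\}$ contains the centered ball of radius $c\sqrt N$. Also $\|G\|\le C\sqrt N$. Hence $s_T(G)=0$ for $T=z^\circ+\{z\in\calC:\|z\|_2\le R\}$ and a large constant $R$. For fixed $\eta>0$, the set $T$ contains an $\eta$-net of size $e^{O(m)}$. Lemma \ref{lem:finite}, applied to the rescaled net, gives $s_T(B)\le C\eta\sqrt N$. Thus there is $w\in W$ with
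\begin{align}\label{approx}
\|Aw\|_2\le C\eta\sqrt N,\qquad |w_j|\ge N^{-1/2}\quad(j\in[N]).
\end{align}

Let $Z$ have the columns $A(e_{2j}-e_{2j-1})/\sqrt2$, $j\le N/2$. Its entries are i.i.d., centered and subgaussian, with variance $1$. For an $N'\times m$ matrix of this kind with $N'\ge m$, \cite[Theorem 1.1]{RV} states that
\[
\Prb\big(s_{\min}\le\zeta(\sqrt{N'}-\sqrt{m-1})\big)\le(C\zeta)^{N'-m+1}+e^{-cN'}\qquad(\zeta>0).
\]
Delete $\lceil\gamma N\rceil$ rows from $Z^T$, where $\gamma\le\delta/8$. Then $N'-m\ge\delta N/4$ for large $N$. The remaining matrix has $s_{\min}\ge c\sqrt N$ with probability $1-2e^{-cN}$, where $c$ does not depend on $\gamma$. For small fixed $\gamma$, a union bound gives this for all choices of deleted rows. Given $v\in\R^m$, delete the coordinates of $Z^Tv$ that are largest in modulus. The remaining vector has Euclidean norm at most $\|Z^Tv\|_1/\sqrt{\gamma N}$. Hence $\|Z^Tv\|_1\ge cN\|v\|_2$ for all $v$, an estimate of Kashin type (cf.\ \cite{LPRTV}). By duality, the image under $Z$ of the $\ell_\infty$-unit ball contains the centered Euclidean ball of radius $cN$.

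By \eqref{approx}, there is thus a combination $w'$ of the vectors $e_{2j}-e_{2j-1}$ with $Aw'=-Aw$ and $\|w'\|_\infty\le C\eta N^{-1/2}$, where $C$ does not depend on $\eta$. Note that $\sprod{\one,w'}=0$. For $\eta<1/C$, the vector $w+w'$ is a nonzero element of $\ker A\cap W$.
\end{proof}

Combining the lemmas gives the first main result. We state it for general $\sigma$.

\begin{theorem}\label{thm:main1}
Let $A$ satisfy \eqref{model} and \eqref{subg}, and let $\delta,\varepsilon\in(0,1)$. Consider either program, with $r$ and $\Delta$ given by \eqref{cases} and \eqref{Delta}. There are constants $C_1=C_1(L,\delta)$ and $C_2=C_2(L,\delta,\varepsilon)$, independent of $\mu$, $k$ and $N$, with the following properties.
\begin{enumerate}
\item[(i)] If $m\ge\max\{(1+\delta)\Delta,\ C_1\log(N/\varepsilon)\}$, then with probability at least $1-\varepsilon$ the program recovers $x_0$ and, in the case of \eqref{LS},
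\[
\frac{1-\delta}{\sqrt m-\sqrt\Delta}\le\amp(A,x_0)\le\frac{1+\delta}{\sqrt m-\sqrt\Delta}.
\]
\item[(ii)] If $m\le(1-\delta)\Delta$ and $\min(r,N)\ge C_2$, then the program recovers $x_0$ with probability at most $\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (i) we have $\sqrt m-\sqrt\Delta\ge\delta\sqrt m/4$. Lemma \ref{lem:cone} with $\eta=\delta^2/8$ shows that $s_\Omega(B)/(\sqrt m-\sqrt\Delta)$ lies in $[1-\delta/2,1+\delta/2]$ with probability at least $1-e^{-cm}\ge1-\varepsilon$, provided $C_1$ is large. Now apply Proposition \ref{prop:nsp}. If (ii) failed for every $C_2$, we would obtain a sequence contradicting Lemma \ref{lem:fail}.
\end{proof}

Theorem \ref{thm:simple1} follows, since $\bar r\to\infty$ implies $\Delta/\log N\to\infty$ by Proposition \ref{prop:Delta}(i).

\begin{remark}
The Euclidean error bound in Theorem \ref{thm:simple1} is also sharp if $\mu\gg\sigma/\sqrt\kappa$. Indeed, Lemma \ref{lem:cone} with $\Sigma=\{0\}$ gives $0\ne w\in H_K$ with $\|Aw\|_2\le(1+o(1))\sigma(\sqrt m-\sqrt\Delta)\|w\|_2$, and we choose the noise as in Proposition \ref{prop:nsp}. Moreover, part (i) permits a union bound over signals. With $r=\kappa+\sigma^2/\mu^2$, all nonconstant binary signals with at most $\kappa$ ones or at most $\kappa$ zeros are stably recovered at once if $m\ge C(\bar r\log(eN/\bar r)+\log(1/\varepsilon))$.
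\end{remark}

\subsection{Precise Statement and Proof of Theorem \ref{thm:simple2}}

In this subsection, the distribution of $a$ is fixed and bounded. Write $U=(a_-,a_+)$ and note that $a_+>\mu>0$. Fix $\kappa$, and consider
\[
f(\theta)=\E I(\theta\bar a),\qquad\theta\ge0 .
\]
This function is convex, and lower semicontinuous by Fatou's lemma. It is positive, because $I$ vanishes only at $\mu$ and $\theta\bar a$ is not almost surely equal to $\mu$. By convexity and \eqref{qmoment}, $f(1)\le\E I(a)<\infty$. For $\theta>1$ we have $\Prb(\theta\bar a>a_+)>0$, and so $f(\theta)=\infty$. Consequently $\Gamma_\kappa=\min_{\theta\ge\theta_0}f(\theta)\in(0,\infty)$.

We prove recovery by a dual certificate. As in \cite{FK}, it is built from the row sums over $K$. The certificate there is affine in these sums, whereas the sharp constant calls for a nonlinear function adapted to the distribution.

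\begin{lemma}\label{lem:cert}
Fix $\kappa$ and $\delta>0$. If $N\to\infty$ and $m\ge(1+\delta)(\log N)/\Gamma_\kappa$, then the probability of recovery tends to $1$.
\end{lemma}

\begin{proof}
Let $I_M(y)=\max_{|\lambda|\le M}\{\lambda y-\Phi(\lambda)\}$. As $\Phi$ is strictly convex, the maximizer $\lambda^M(y)$ is unique, and $I_M$ is continuously differentiable with derivative $\lambda^M$. The continuous functions $f_M(\theta)=\E I_M(\theta\bar a)$ increase to $f$ as $M\to\infty$. By compactness, their minima over $[\theta_0,2]$ increase to $\Gamma_\kappa$, while $f_M(2)\to\infty$. Given $\eta>0$, we can thus fix $M$ such that a minimizer $\theta$ satisfies $\theta<2$ and $f_M(\theta)\ge\Gamma_\kappa-\eta$.

Put $\xi=\lambda^M(\theta\bar a)$ and $\rho=f_M'(\theta)=\E(\xi\bar a)$. Minimality gives $\rho\ge0$ and $\theta\rho=\theta_0\rho$. Therefore
\[
\theta_0\rho-\E\Phi(\xi)=f_M(\theta)\ge\Gamma_\kappa-\eta .
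\]
Choose $\zeta>0$ with $\E\Phi(\xi+\zeta)\le\E\Phi(\xi)+\eta$, and define $v\in\R^m$ by
\[
v_l=\lambda^M\Big(\frac\theta\kappa\sum_{i\in K}a_{li}\Big)+\zeta .
\]
By exchangeability, $\E(v_la_{li})=\rho+\zeta\mu>\theta_0\rho$ for $i\in K$. The law of large numbers shows that, with probability tending to one,
\[
\sprod{v,Ae_i}>\theta_0\rho m\quad(i\in K),\qquad \theta_0\rho m-\sum_l\Phi(v_l)\ge(\Gamma_\kappa-3\eta)m .
\]
Condition on the columns in $K$, and assume these inequalities. For $j\notin K$, Markov's inequality for $\exp\sprod{v,Ae_j}$ gives $\Prb(\sprod{v,Ae_j}\ge\theta_0\rho m)\le e^{-(\Gamma_\kappa-3\eta)m}$. This is $o(1/N)$ for small $\eta$. So with probability tending to one, $\sprod{v,Ae_j}<\theta_0\rho m$ for all $j\notin K$. Every nonzero $w\in W$ then satisfies
\[
\sprod{v,Aw}<\theta_0\rho m\sprod{\one,w}\le0,
\]
where the last step uses that $\theta_0=0$ or $\Sigma=\R_-$. Hence $\ker A\cap W=\{0\}$.
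\end{proof}

The next lemma shows that no other certificate does better.

\begin{lemma}\label{lem:conv}
Fix $\kappa$ and $\delta\in(0,1)$. If $N\to\infty$ and $m\le(1-\delta)(\log N)/\Gamma_\kappa$, then the probability of recovery tends to $0$.
\end{lemma}

\begin{proof}
We may take $m=\lfloor(1-\delta)(\log N)/\Gamma_\kappa\rfloor$. Given $\eta>0$, we first find $\theta\in[\theta_0,1]$ with
\begin{align}\label{theta}
f(\theta)\le\Gamma_\kappa+\eta,\qquad \E\log(1/q(\theta\bar a))<\infty .
\end{align}
Let $\theta'\in[\theta_0,1]$ attain $\Gamma_\kappa$. As $\bar a$ is a convex combination of copies of $a$, \eqref{qmoment} gives $\E\log(1/q(\bar a))<\infty$. So if $\theta'=1$, we take $\theta=1$.

Let $\theta'<1$. By convexity, there is $\theta\in(\theta',1)$ with $f(\theta)\le\Gamma_\kappa+\eta$. Since $f(\theta')<\infty$, we have $\theta'\bar a\ge a_-$ almost surely, which forces $a_-\le0$. If $a_-<0$, then $q(0)>0$ and $q(\theta\bar a)\ge\min\{q(0),q(\bar a)\}$, so \eqref{theta} holds. If $a_-=0$, let $x>0$, $p=\Prb(a\le\theta x)>0$ and $\lambda=\log(1/p)/(\theta x)$. Then $\E e^{-\lambda a}\le p+e^{-\lambda\theta x}=2p$, whence
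\[
I(\theta'x)\ge-\lambda\theta'x-\log(2p)=(1-\theta'/\theta)\log(1/p)-\log2 .
\]
Together with $\Prb(a\ge\theta x)\ge q(x)$, this gives
\[
\log\frac1{q(\theta x)}\le\log\frac1{q(x)}+\frac{I(\theta'x)+\log2}{1-\theta'/\theta}.
\]
This is trivially true for $x=0$ as well. Substituting $x=\bar a$ proves \eqref{theta}.

Let the interval $\calI$ increase to $U$. Then $h$ decreases pointwise to $I$, and $h\le\log(1/q)$. By \eqref{theta} and dominated convergence, we can fix $\calI$ with $\E h(\theta\bar a)\le\Gamma_\kappa+2\eta$. For the vector $y$ of Proposition \ref{prop:hull}(ii), the law of large numbers gives $\sum_lh(y_l)\le(\Gamma_\kappa+3\eta)m$ with probability tending to one. Since $r$ is fixed, this is at most $(1-\delta/2)\log(N/r)$ for small $\eta$ and large $N$. As $1-\theta\in\Sigma$, the proposition applies.
\end{proof}

It remains to join the two regimes.

\begin{theorem}\label{thm:main2}
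Let the entries of $A$ be i.i.d.\ with a fixed bounded distribution of mean $\mu>0$ and variance $\sigma^2>0$. Consider either program, and let $m^*=\Delta/(2r\Gamma_\kappa)$, with $r$, $\Delta$ and $\Gamma_\kappa$ given by \eqref{cases}, \eqref{Delta} and \eqref{Gamma}. For all $\delta,\varepsilon\in(0,1)$ there is $N_0$ such that the following holds for every $N\ge N_0$ and every nonconstant $x_0\in\{0,1\}^N$. The probability of recovering $x_0$ is at least $1-\varepsilon$ if $m\ge(1+\delta)m^*$, and at most $\varepsilon$ if $m\le(1-\delta)m^*$. Moreover, $2r\Gamma_\kappa\to1$ as $\kappa\to\infty$.
\end{theorem}

\begin{proof}
We treat the two cases of \eqref{cases} separately. For fixed $\kappa$, we have $\Delta\sim2r\log N$ and so $m^*\sim(\log N)/\Gamma_\kappa$. This is a sharp threshold by Lemmas \ref{lem:cert} and \ref{lem:conv}.

Next, fix $\delta'\in(0,1)$ and any $\kappa\ge\max\{C_1(L,\delta'),C_2(L,\delta',1/4)\}$. For large $N$, Theorem \ref{thm:main1} shows that the probability of recovery is at least $3/4$ for $m\ge(1+\delta')\Delta$, and at most $1/4$ for $m\le(1-\delta')\Delta$. Comparing with the sharp threshold just found gives $|1/(2r\Gamma_\kappa)-1|\le\delta'$. Hence $2r\Gamma_\kappa\to1$. By Theorem \ref{thm:simple1}, $m^*$ is therefore also a sharp threshold along every sequence with $\kappa\to\infty$.

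Every sequence of problems with $N\to\infty$ has a subsequence along which $\kappa$ is constant or tends to infinity. A sequence of counterexamples can thus not exist, which proves the uniform statement.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AB} D.~Amelunxen and P.~B\"urgisser, \emph{Probabilistic analysis of the Grassmann condition number}, Found. Comput. Math. \textbf{15} (2015).

\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp, \emph{Living on the edge: Phase transitions in convex programs with random data}, Inf. Inference \textbf{3} (2014).

\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth, \emph{Learnability and the Vapnik--Chervonenkis dimension}, J. ACM \textbf{36} (1989).

\bibitem{DO} M.~Doi and M.~Ohzeki, \emph{Phase transition in binary compressed sensing based on $L_1$-norm minimization}, arXiv:2405.16824 (2024).

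\bibitem{DT} D.~L. Donoho and J.~Tanner, \emph{Counting the faces of randomly-projected hypercubes and orthants, with applications}, Discrete Comput. Geom. \textbf{43} (2010).

\bibitem{DFM} M.~E. Dyer, Z.~F\"uredi, and C.~McDiarmid, \emph{Volumes spanned by random points in the hypercube}, Random Structures Algorithms \textbf{3} (1992).

\bibitem{FK} A.~Flinth and S.~Keiper, \emph{Recovery of binary sparse signals with biased measurement matrices}, IEEE Trans. Inform. Theory \textbf{65} (2019). We quote the version arXiv:1801.03381 of January 2018.

\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A mathematical introduction to compressive sensing}, Birkh\"auser, 2013.

\bibitem{GG} D.~Gatzouras and A.~Giannopoulos, \emph{Threshold for the volume spanned by random points with independent coordinates}, Israel J. Math. \textbf{169} (2009).

\bibitem{Gor} Y.~Gordon, \emph{On Milman's inequality and random subspaces which escape through a mesh in $\R^n$}, Lecture Notes in Math. 1317, Springer, 1988.

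\bibitem{HW} D.~Haussler and E.~Welzl, \emph{$\varepsilon$-nets and simplex range queries}, Discrete Comput. Geom. \textbf{2} (1987).

\bibitem{HLO} S.~Hayakawa, T.~Lyons, and H.~Oberhauser, \emph{Estimating the probability that a given vector is in the convex hull of a random sample}, arXiv:2101.04250 (2021).

\bibitem{Kei} S.~Keiper, \emph{Recovery of binary sparse signals from structured biased measurements}, arXiv:2006.14835 (2020).

\bibitem{KKLP} S.~Keiper, G.~Kutyniok, D.~G. Lee, and G.~E. Pfander, \emph{Compressed sensing for finite-valued signals}, Linear Algebra Appl. \textbf{532} (2017).

\bibitem{KJ} R.~Kueng and P.~Jung, \emph{Robust nonnegative sparse recovery and the nullspace property of 0/1 measurements}, IEEE Trans. Inform. Theory \textbf{64} (2018).

\bibitem{LPRTV} A.~E. Litvak, A.~Pajor, M.~Rudelson, N.~Tomczak-Jaegermann, and R.~Vershynin, \emph{Euclidean embeddings in spaces of finite volume ratio via random matrices}, J. Reine Angew. Math. \textbf{589} (2005).

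\bibitem{MT} M.~B. McCoy and J.~A. Tropp, \emph{From Steiner formulas for cones to concentration of intrinsic volumes}, Discrete Comput. Geom. \textbf{51} (2014).

\bibitem{OT} S.~Oymak and J.~A. Tropp, \emph{Universality laws for randomized dimension reduction, with applications}, Inf. Inference \textbf{7} (2018).

\bibitem{Pis} G.~Pisier, \emph{Remarques sur un r\'esultat non publi\'e de B.~Maurey}, S\'eminaire d'Analyse Fonctionnelle, \'Ecole Polytechnique, 1980--1981.

\bibitem{RV} M.~Rudelson and R.~Vershynin, \emph{Smallest singular value of a random rectangular matrix}, Comm. Pure Appl. Math. \textbf{62} (2009).

\bibitem{SJC} Y.~Shadmi, P.~Jung, and G.~Caire, \emph{Sparse non-negative recovery from biased subgaussian measurements using NNLS}, arXiv:1901.05727 (2019).

\bibitem{Sil} J.~W. Silverstein, \emph{The smallest eigenvalue of a large dimensional Wishart matrix}, Ann. Probab. \textbf{13} (1985).

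\bibitem{SH} M.~Slawski and M.~Hein, \emph{Non-negative least squares for high-dimensional linear models: Consistency and sparse recovery without regularization}, Electron. J. Stat. \textbf{7} (2013).

\bibitem{Sto} M.~Stojnic, \emph{Recovery thresholds for $\ell_1$ optimization in binary compressed sensing}, Proc. IEEE Int. Symp. Inform. Theory, 2010.

\bibitem{Ver} R.~Vershynin, \emph{High-dimensional probability}, Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
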